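# Limits of polynomial final costs in stochastic predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the final cost of a stochastic predictive controller satisfies a drift condition with constant $b$, then $b$ bounds the long-run expected average cost of the closed loop. We determine how good this guarantee can be when the final cost is a polynomial. The setting is a stabilizable linear system with spectral radius at most one, bounded controls, nondegenerate Gaussian noise, and a quadratic cost-per-stage with positive definite state weight and finite optimal average $J^\star$. Polynomials bring $b$ arbitrarily close to $J^\star$ if and only if the system matrix is Lyapunov stable. Otherwise a positive gap remains, uniformly in the degree, and no convex polynomial satisfies the drift condition at all. For the scalar integrator the gap at degree $n$ is of exact order $(\ln n)^{-3}$.

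## 1. Introduction

A predictive controller optimizes over a finite horizon but is judged over an infinite one. The usual link between the two is the final cost; see e.g. [2] for the deterministic theory. Chatterjee and Lygeros [1] developed this link for stochastic systems. They require the final cost to satisfy a drift condition outside a bounded set, with a defect of at most $b$ inside it. They then show that $b$ bounds the long-run expected average cost of the receding horizon policy, whatever the horizon. They propose $b$ as a figure by which to decide whether receding horizon control is good enough, and they note that computation restricts the choice of cost functions.

This article asks how small $b$ can be under such a restriction. Polynomials are the natural class to consider: their Gaussian expectations are explicit, and inequalities between them can be checked by semidefinite programming. They are widely used to bound costs of stochastic systems [3, 4, 5]. On compact state spaces, polynomial bounds for optimal control converge as the degree grows, at known rates under regularity hypotheses [6, 7]. On unbounded spaces there are nonlinear systems with no polynomial Lyapunov function [8, 9] or no polynomial reachability certificate [10], and there is a sum-of-squares hierarchy for static optimization that fails to converge [11]. We know of no earlier result that settles the question for the standard model of stochastic predictive control: a linear system with bounded controls, Gaussian noise and quadratic cost.

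For this model, under the assumptions of §2, the answer depends only on the Jordan structure of the system matrix on the unit circle. If the matrix is Lyapunov stable, a convex quartic satisfies the drift condition, and polynomials of high degree bring $b$ down to the optimal average cost $J^\star$. If it is not, no convex polynomial satisfies the condition. If moreover $J^\star$ is finite, the constants $b$ of all polynomials, convex or not, stay a fixed distance above $J^\star$. The double integrator is an example.

Even in the favourable case convergence can be very slow. For the scalar integrator, a running example of [1], reaching $b\le J^\star+\varepsilon$ takes degree $\exp(\Theta(\varepsilon^{-1/3}))$. All these statements concern the guarantee $b$. The cost that a given controller actually incurs may be smaller.

The system and the drift condition are described in §2. Stability is treated in §3 and performance in §4. Appendices A and B contain the respective proofs.

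## 2. System description

We study the recursion

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in\mathbb N_0, \tag{1}$$

with states $x_t\in\mathbb R^d$, control actions $u_t\in\mathbb U\subset\mathbb R^m$, and cost-per-stage $c(x,u)=x^\top Qx+u^\top Ru$.

**Assumption.** The following hold throughout.

- **(A1)** The set $\mathbb U$ is compact and convex, with $0$ in its interior. The $w_t$ are i.i.d. Gaussian with mean zero and positive definite covariance $\Sigma$. The matrix $Q$ is positive definite and $R$ is positive semidefinite.
- **(A2)** The pair $(A,B)$ is stabilizable, and $A$ has spectral radius at most one. ◇

The matrix $A$ is *Lyapunov stable* if its powers are bounded. Under (A2), the only alternative is that $A$ has a Jordan block of size at least two with eigenvalue on the unit circle.

A *feedback* is a Borel map $g:\mathbb R^d\to\mathbb U$. We write

$$P_uV(x):=\mathsf E[V(Ax+Bu+w_0)],\qquad P_gV(x):=P_{g(x)}V(x).$$

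Given a horizon $N$ and a Borel final cost $c_F:\mathbb R^d\to[0,\infty)$, let $V_N^\star(x)$ be the minimum of $\mathsf E_x^\pi\bigl[\sum_{t<N}c(x_t,u_t)+c_F(x_N)\bigr]$ over sequences $\pi$ of feedbacks. The receding horizon policy $\hat\pi$ applies the first feedback $\pi_0^\star$ of a minimizer at every step. The performance of a causal policy $\pi$, and the optimal performance, are

$$J(x,\pi):=\limsup_{k\to\infty}\frac1k\,\mathsf E_x^\pi\Bigl[\sum_{t<k}c(x_t,u_t)\Bigr],\qquad J^\star:=\inf_{x,\pi}J(x,\pi).$$

We call $c_F$ *stabilizing with constant* $b\in[0,\infty)$ if it satisfies the following condition, which keeps its label from [1].

- **(A3)** There are a feedback $g$ and a bounded Borel set $K$ such that
$$c(x,g(x))+P_gc_F(x)-c_F(x)\le b\,\mathbf 1_K(x)\qquad\text{for all }x\in\mathbb R^d.$$

Under (A3), [1, Theorem 3] gives $\mathsf E_x^{\hat\pi}[V_N^\star(x_1)]-V_N^\star(x)\le b-c(x,\pi_0^\star(x))$. Summing this inequality as in [1, Theorem 11], and using $V_N^\star\ge0$, gives

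$$J(x,\hat\pi)\le b\qquad\text{for all }x\text{ and }N. \tag{2}$$

## 3. Stability under polynomial final costs

The most convenient final cost is a convex polynomial, since it keeps the finite-horizon problem convex. The first result identifies the systems for which such a choice exists.

**Theorem 1.** *Under (A1) and (A2), there is a stabilizing final cost that is a convex polynomial if and only if $A$ is Lyapunov stable. In that case degree four suffices.*

For deterministic Lyapunov stable systems with bounded controls, Yoon, Kim, Jadbabaie and De Persis [12] use a cubed norm plus a quadratic form as final cost. The positive half of Theorem 1 adapts their idea. The negative half concerns the Jordan blocks singled out in [1, Remark 7b)]. It does not extend to nonconvex polynomials.

**Example 2 (The double integrator).** Let the state be $(x,y)\in\mathbb R^2$, with

$$x_{t+1}=x_t+y_t+w_t^{(1)},\qquad y_{t+1}=y_t+u_t+w_t^{(2)},\qquad \mathbb U=[-1,1],\quad \Sigma=I.$$

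We verify in Appendix A that, for any $Q$ and $R$ as in (A1), the polynomial

$$c_F(x,y)=(234x+y^3+76800y)^4+y^{12}$$

is stabilizing. In particular $J^\star<\infty$. By Theorem 1, every stabilizing polynomial for this system is nonconvex. △

## 4. Performance under polynomial final costs

We turn to the size of the constant in (2). If the final cost is unrestricted, nothing is lost.

**Proposition 3.** *Under (A1) and (A2), a stabilizing final cost exists if and only if $J^\star<\infty$. In that case the infimum of the constants $b$ in (A3) is $J^\star$, and convex final costs suffice to approach it.*

This follows from the classical vanishing discount argument [13]; see also [14] on complete certificates for average costs. To measure the effect of restricting to polynomials, define

$$b_n:=\inf\{b\mid\text{some nonnegative polynomial of degree at most }n\text{ is stabilizing with constant }b\},$$

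with $\inf\emptyset=\infty$. The sequence $(b_n)$ is nonincreasing and bounded below by $J^\star$. Our main result says when $J^\star$ is its limit.

**Theorem 4.** *Suppose that (A1) and (A2) hold.*

1. *If $A$ is Lyapunov stable, then $J^\star<\infty$ and $b_n\to J^\star$.*
2. *If $A$ is not Lyapunov stable and $J^\star<\infty$, then there is $\Delta>0$ such that $b_n\ge J^\star+\Delta$ for every $n$.*

For the scalar integrator we determine the rate in the first part.

**Theorem 5.** *Let $d=m=1$, $A=B=1$ and $\mathbb U=[-1,1]$, and suppose that (A1) holds. There are constants $C_1,C_2>0$, depending on $Q$, $R$ and $\Sigma$, such that*

$$\frac{C_1}{(\ln n)^3}\le b_n-J^\star\le\frac{C_2}{(\ln n)^3}\qquad\text{for all }n\ge4.$$

**Remark 6.**

a) The definition of $b_n$ allows an arbitrary Borel feedback $g$ and involves no sum-of-squares relaxation. The lower bounds therefore apply to every method of finding a polynomial that satisfies (A3).

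b) The dichotomy comes from growth rates. A Jordan block lets bounded disturbances move the state a distance $s$ in about $\sqrt s$ steps. This forces local averages of a nearly optimal final cost to be at most $e^{C\sqrt s}$ along certain lines. Limits of polynomials under such a bound are entire functions, a classical fact from Bernstein's weighted approximation problem [15, Chapter VI]. The same failure of weighted approximation underlies [11]. In the Lyapunov stable case the state can be given exponential tails, as in [1, Proposition 8], and polynomials are dense for the corresponding weight.

c) Logarithmic approximation rates for the weight $e^{-|x|}$ go back to Freud, Giroux and Rahman [16]; see [17] for recent sharp results. The exponent $3$ in Theorem 5 comes from a jump in the second derivative of the relative value function where the optimal control saturates.

d) The proof of the second part of Theorem 4 uses compactness and gives no numerical value for $\Delta$. Nor does the theorem bound $J(x,\hat\pi)$ from below. Conditions under which that quantity tends to $J^\star$ as $N\to\infty$ are given in [18, 19]. ◁

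**Example 7 (Example 2 continued).** For the double integrator, Theorem 4 gives

$$J^\star<\lim_{n\to\infty}b_n\le b_{12}<\infty.$$

Thus polynomials certify stability of this system but cannot make (2) tight. By Proposition 3, convex final costs that are not polynomials make (2) arbitrarily close to tight. △

## Appendix A

This appendix fixes notation and proves the results of §3. The letter $C$ denotes a finite constant that may change from line to line, and $\varphi$ is the density of $w_0$. For a Borel function $V:\mathbb R^d\to\mathbb R$ that is bounded below, put

$$TV(x):=\min_{u\in\mathbb U}\{c(x,u)+P_uV(x)\},\qquad \beta(V):=\sup_x\bigl(TV(x)-V(x)\bigr).$$

By Fatou's lemma, $P_uV(x)=\int V(z)\varphi(z-Ax-Bu)\,dz$ is lower semicontinuous in $(x,u)$. Since $\mathbb U$ is compact, a feedback attains the minimum [20, Proposition 7.33]. Summing $TV\le V+\beta(V)$ along the closed loop of this feedback gives

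$$\beta(V)\ge J^\star. \tag{3}$$

If $V$ is stabilizing with constant $b$, then $\beta(V)\le b$. Conversely, suppose that $V\ge0$, $\beta(V)<\infty$ and $\theta>1$. The minimizing feedback $g$ satisfies

$$c(x,g(x))+P_g(\theta V)(x)-\theta V(x)\le\theta\beta(V)-(\theta-1)x^\top Qx, \tag{4}$$

so $\theta V$ is stabilizing with constant $\theta\beta(V)$. Adding a constant to $V$ does not change $\beta(V)$. Hence

$$b_n=\inf\{\beta(V)\mid V\text{ a polynomial of degree at most }n,\text{ bounded below}\}. \tag{5}$$

A linear change of state coordinates does not affect our statements. When $A$ is Lyapunov stable we may therefore assume that $\|A\|\le1$ in the Euclidean norm. In that case, fix $r,\kappa>0$ with $\{\|u\|\le r\}\subset\mathbb U$ and $\kappa\|B\|^2\le1$. Define

$$g_0(x):=-\operatorname{sat}_r(\kappa B^\top Ax),\qquad \xi:=\|w_0\|+\max_{u\in\mathbb U}\|Bu\|,$$

where $\operatorname{sat}_r$ is the projection onto the ball of radius $r$. Note that $\|Ax+Bu+w_0\|\le\|x\|+\xi$.

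**Lemma 8.** *Let $\|A\|\le1$. There are a quadratic form $q\ge0$ and constants $\epsilon_0,\Lambda,M,L>0$ such that:*

*(i) $W(x):=\Lambda(\|x\|^3+\epsilon_0q(x))$ is stabilizing with the feedback $g_0$;*

*(ii) for every even $k\ge4$, the polynomial $G_k(x):=\|x\|^k+Mk^2\|x\|^{k-4}q(x)$ satisfies*
$$P_{g_0}G_k(x)\le G_k(x)-\|x\|^{k-2}\qquad\text{whenever }\|x\|\ge Lk.$$

*Proof.* Put $Hx:=\bigl((I-A^\top A)^{1/2}x,\ B^\top Ax\bigr)$. The pair $(H,A)$ is observable. Indeed, suppose that $Av=\lambda v$ and $Hv=0$ with $v\ne0$. Then $A^\top Av=v$, so $|\lambda|=1$, $A^\top v=\bar\lambda v$ and $B^\top v=0$, which contradicts stabilizability. Hence $\sum_{j<d}\|HA^jx\|^2\ge\alpha\|x\|^2$ for some $\alpha>0$. Let

$$q(x):=q_0\|x\|^2-\sum_{j=0}^{d-1}(d-1-j)\|HA^jx\|^2,$$

with $q_0>0$ so large that $q\ge0$. Telescoping and $\|Ax\|\le\|x\|$ give

$$q(Ax)-q(x)\le d\|Hx\|^2-\alpha\|x\|^2. \tag{6}$$

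Let $u=g_0(x)$, $v=B^\top Ax$ and $y=Ax+Bu$. Then $\langle u,v\rangle=-\|u\|\|v\|$ and $\|Bu\|^2\le\|u\|\|v\|$. Thus $\|y\|^2\le\|Ax\|^2-\min\{\kappa\|v\|^2,r\|v\|\}$. Since $\|Ax\|^2=\|x\|^2-\|(I-A^\top A)^{1/2}x\|^2$, we obtain

$$\|y\|^2\le\|x\|^2-(r\|Hx\|-C)_+. \tag{7}$$

(i) Taylor's formula and (7) give

$$\mathsf E\|y+w_0\|^3\le\|x\|^3-r\|x\|\|Hx\|+C(1+\|x\|).$$

Also $\mathsf E\,q(y+w_0)\le q(Ax)+C(1+\|x\|)$. If $\epsilon_0d\|H\|\le r$, then by (6) the drift of $\|x\|^3+\epsilon_0q(x)$ is at most $-\epsilon_0\alpha\|x\|^2+C(1+\|x\|)$. A large $\Lambda$ gives (A3).

(ii) Let $L\ge\max\{1,r\|H\|\}$ and $\|x\|\ge Lk$. In this part $C$ is independent of $k$, $M$ and $L$. For $0\le j\le k$ we have $(\|x\|+\|w_0\|)^j\le\|x\|^je^{\|w_0\|/L}$. Taylor's formula therefore gives

$$\mathsf E\|y+w_0\|^k\le\|y\|^k+Ck^2\|x\|^{k-2}.$$

Write (7) as $\|y\|^2\le(1-s)\|x\|^2$. Then $0\le ks\le1$, so $(1-s)^{k/2}\le1-ks/4$ and

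$$\|y\|^k\le\|x\|^k-\tfrac k4\|x\|^{k-2}(r\|Hx\|-C).$$

Using $e^{\|w_0\|/L}\le1+e^{\|w_0\|}/L$, we also have

$$\mathsf E\bigl[\|y+w_0\|^{k-4}q(y+w_0)\bigr]\le\|x\|^{k-4}\bigl(q(Ax)+C\|x\|^2/L\bigr).$$

These estimates and (6) yield

$$\frac{P_{g_0}G_k(x)-G_k(x)}{\|x\|^{k-2}}\le k^2\Bigl(C-M\alpha+\frac{CM}L\Bigr)+k\|Hx\|\Bigl(\frac{Md\|H\|}L-\frac r4\Bigr).$$

Choose $M=(C+2)/\alpha$, and then $L$ large. ∎

If $A$ is not Lyapunov stable, there are $\lambda\in\mathbb C$ with $|\lambda|=1$ and vectors $v\ne0$ and $v'$ in $\mathbb C^d$ such that

$$A^jv=\lambda^jv,\qquad A^jv'=\lambda^j(v'+jv),\qquad j\in\mathbb N_0. \tag{8}$$

Then $E:=\{\operatorname{Re}(\mu v)\mid\mu\in\mathbb C\}$ is a nonzero $A$-invariant subspace of $\mathbb R^d$.

**Lemma 9.** *Suppose that $A$ is not Lyapunov stable, and let $n\in\mathbb N$. Let $V\ge0$ be convex, and suppose that $s\mapsto V(y+sz)$ is a polynomial of degree at most $n$ for all $y\in\mathbb R^d$ and $z\in E$. Then $\beta(V)=\infty$.*

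*Proof.* Suppose that $\beta(V)<\infty$. Write $V(y+sz)=\sum_{j\le k}a_j(y,z)s^j$, where $k$ is the largest degree that occurs. The $a_j$ are continuous, by Lagrange interpolation. Since $V\ge0$ and $V(x)\ge x^\top Qx-\beta(V)$, the integer $k$ is even and at least $2$.

Given $y,y'$ and $\theta\in(0,1)$, write $y=\theta y'+(1-\theta)y''$. Convexity gives

$$V(y+sz)\le\theta V(y'+sz/\theta)+(1-\theta)V(y''),$$

whence $a_k(y,z)\le\theta^{1-k}a_k(y',z)$. Letting $\theta\to1$ shows that $a_k(y,z)=a_k(z)$ does not depend on $y$. Next,

$$a_{k-1}(y,z)=\lim_{s\to\pm\infty}s^{1-k}\bigl(V(y+sz)-a_k(z)s^k\bigr).$$

As $k-1$ is odd, this function is both convex and concave in $y$. So $a_{k-1}(y,z)=a_{k-1}(0,z)+\langle\ell(z),y\rangle$ with $\ell$ continuous. Comparing coefficients in $V(z+sz)=V((s+1)z)$ gives $\langle\ell(z),z\rangle=ka_k(z)$.

By Jensen's inequality, for all $y,z,s$ there is $u\in\mathbb U$ with

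$$V(Ay+Bu+sAz)\le V(y+sz)+\beta(V). \tag{9}$$

Letting $s\to\infty$ gives $a_k(Az)\le a_k(z)$. A subsequence of $A^jz$ converges to $z$, so equality holds. The leading terms in (9) thus cancel.

The terms of order $s^{k-1}$ now show that $\langle\ell(Az),Ay\rangle-\langle\ell(z),y\rangle$ is bounded above as a function of $y$. Being linear in $y$, it vanishes. By iteration,

$$\langle\ell(A^jz),A^jy\rangle=\langle\ell(z),y\rangle\qquad\text{for all }j.$$

Take $z=\operatorname{Re}(\mu v)$ and $y=\operatorname{Re}(\mu v')$. By (8), $A^jz$ is bounded and $A^jy=jA^jz+O(1)$. The left side is therefore $jka_k(z)+O(1)$. Hence $a_k=0$ on $E$, contradicting the choice of $k$. ∎

*Proof of Theorem 1.* If $\|A\|\le1$, the quartic $G_4$ is convex, and a large multiple of it is stabilizing by Lemma 8(ii). The converse follows from Lemma 9. ∎

*Verification of Example 2.* Put $z=234x+y^3+76800y$ and $\rho=(z^4+y^{12})^{1/12}$. Then $|z|\le\rho^3$ and $|y|\le\rho$, the sublevel sets of $\rho$ are bounded, and $c=O(\rho^6)$ as $\rho\to\infty$. It suffices to find a feedback under which the drift of $c_F$ is at most $-\rho^9/C$ for large $\rho$.

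Let $p=3y^2+76804$, so that $p\ge960|y|$. For $u=\pm1$ the increment of $y$ has first three moments $u$, $2$ and $4u$. The increment $Z$ of $z$ therefore satisfies

$$\mathsf EZ=240y+pu,\qquad \mathsf EZ^2=18y^4+O(1+|y|^3),\qquad \mathsf E|Z|^j=O(1+y^{2j}).$$

Put $a=4z^3p$ and $a'=12y^{11}$, and choose $u=\pm1$ with $u(a+a')\le0$. The drift of $c_F$ is then

$$-|a+a'|+960z^3y+108z^2y^4+132y^{10}+O\bigl(\rho^6(1+|y|^3)\bigr).$$

Let $\bar a=\max\{|a|,|a'|\}$. Then $|960z^3y|\le\bar a/4$, and $\bar a\ge\rho^9(1+y^2)/C$ for $\rho\ge1$.

If $|a+a'|\ge\bar a/2$, the drift is at most $-\bar a/4+O(\rho^8(1+y^2))$, as required.

Otherwise $a$ and $a'$ have opposite signs and $1/2<|a/a'|<2$. For large $\rho$ this gives $zy<0$ and $|y|^9/3\le|z|^3\le2|y|^9$, so $\rho\le C|y|$. The drift is then at most

$$\bigl(-320+108\cdot2^{2/3}+132+o(1)\bigr)y^{10}\le-16y^{10}.\qquad∎$$

## Appendix B

This appendix proves the results of §4. By (3), no stabilizing final cost exists if $J^\star=\infty$. By Lemma 8, $J^\star<\infty$ if $A$ is Lyapunov stable. From now on we assume that $J^\star<\infty$.

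Choose initial states, policies and times $k_j\ge j$ for which the expected cost per step over the first $k_j$ steps is at most $J^\star+1/j$. The corresponding time averages of the laws of $(x_t,u_t)$ are tight. Let $\nu$ be a weak limit point. Then $\int c\,d\nu\le J^\star$, and $\int P_uV(x)\,d\nu=\int V(x)\,d\nu$ for bounded continuous $V$, hence for all Borel $V\ge0$. In particular, the state marginal of $\nu$ has a positive density.

**Lemma 10.** *For every convex $f\ge0$ of at most quadratic growth, there is a convex $h_f:\mathbb R^d\to[0,\infty)$ with $f+Th_f\le h_f+J^\star+\int f\,d\nu$.*

*Proof.* Put $\gamma=J^\star+\int f\,d\nu$. If $V_j\ge0$ and $V_j\to V$ pointwise, then Fatou's lemma and compactness of $\mathbb U$ give

$$TV\le\liminf_jTV_j. \tag{10}$$

For $\alpha\in[1/2,1)$, iterate $V\mapsto f+T(\alpha V)$ from $V=0$. The iterates are convex and form an increasing sequence, and their $\nu$-integrals are at most $\gamma/(1-\alpha)$. Their limit $U_\alpha$ is convex and finite almost everywhere, hence everywhere. By (10), $f+T(\alpha U_\alpha)\le U_\alpha$.

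Thus $U_\alpha$ is coercive. It attains its minimum, which is at most $\gamma/(1-\alpha)$, at some point $x_\alpha$. The function $\tilde U_\alpha=U_\alpha-U_\alpha(x_\alpha)\ge0$ satisfies

$$f+T(\alpha\tilde U_\alpha)\le\tilde U_\alpha+\gamma.$$

At $x_\alpha$ this gives $x_\alpha^\top Qx_\alpha\le\gamma$, and $P_u\tilde U_\alpha(x_\alpha)\le2\gamma$ for some $u$. Hence the integrals of $\tilde U_\alpha$ over any fixed ball are bounded uniformly in $\alpha$. By convexity, the $\tilde U_\alpha$ are locally uniformly bounded, and they converge locally uniformly along a sequence $\alpha\to1$. Apply (10) again. ∎

Let $h$ be the function obtained for $f=0$. By (3), $\beta(h)=J^\star$.

*Proof of Proposition 3.* By (4), $\theta h$ is stabilizing with constant $\theta J^\star$ for each $\theta>1$. The remaining assertions follow from (3). ∎

The next lemma shows that every nearly optimal final cost is close to $h$, up to a constant.

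**Lemma 11.** *For each ball $D$ there is $C_D$ with the following property. If $\beta(V)\le J^\star+1$ and $t$ is the mean of $V-h$ over $D$, then*
$$\int_D|V-h-t|\,dx\le C_D\bigl(\beta(V)-J^\star\bigr).$$

*Proof.* Since $TV(0)<\infty$, the function $V$ is locally integrable. Let $K=\{x\mid x^\top Qx\le2(J^\star+1)\}$. Let $\eta>0$ be a lower bound for $\varphi(z-Ax-Bu)$ over $z\in D$, $x\in K$ and $u\in\mathbb U$.

The positive and negative parts of $V-h-t$ have the same integral $I$ over $D$. Put

$$U:=\min\{V,h+t\}=V-(V-h-t)_+=h+t-(V-h-t)_-.$$

The last two expressions give

$$TU\le\min\{TV,Th+t\}-\eta I\mathbf 1_K\le U+\beta(V)-\eta I\mathbf 1_K.$$

Under the minimizing feedback for $U$, the upper long-run expected average of $c+\eta I\mathbf 1_K$ is therefore at most $\beta(V)$. That of $c$ lies in $[J^\star,J^\star+1]$. By Markov's inequality, the lower average of $\mathbf 1_K$ is at least $1/2$. Hence $J^\star+\eta I/2\le\beta(V)$, and $C_D=4/\eta$ will do. ∎

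In particular, a continuous $V$ with $\beta(V)\le J^\star$ differs from $h$ by a constant. This has two consequences:

$$Th=h+J^\star,\qquad\text{and}\qquad \sup(h-V)<\infty\ \text{ for every continuous stabilizing }V. \tag{11}$$

For the first, $Th$ is finite and convex, and $\beta(Th)\le J^\star$ by monotonicity of $T$. So $Th-h$ is constant, and the constant is $\beta(h)$. For the second, take a nonempty set $K$ as in (A3), and $C$ with $h\le V+C$ on $K$. Then $U=\min\{h,V+C\}$ satisfies $TU\le U+J^\star$ and equals $h$ on $K$. So $U=h$.

**Lemma 12.** *Suppose that $\inf V=0$ and $\beta(V)\le J^\star+1$, and put $I_V(x):=\int_{\|z\|\le1}V(x+z)\,dz$. Then $I_V(0)\le C$. Moreover, for each $a>0$,*
$$1+I_V(x')\le C_a\bigl(1+I_V(x)\bigr)\qquad\text{whenever }\|x'-Ax\|\le a.$$
*The constants do not depend on $V$.*

*Proof.* Choose $\bar x$ with $V(\bar x)\le1$. Then $TV(\bar x)\le J^\star+2$. This bounds $\|\bar x\|$, and then $I_V(0)$, because $\varphi$ is bounded away from zero on bounded sets. For the same reason there is $\eta_a>0$ such that

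$$V(x+z)+J^\star+1\ge TV(x+z)\ge\eta_aI_V(x')\qquad\text{for }\|z\|\le1.$$

Integrate over $z$. ∎

We shall twice use Poisson's inequality: for a polynomial $p$ and nonreal $\zeta$,

$$\ln|p(\zeta)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}\zeta|}{|s-\zeta|^2}\,\ln|p(s)|\,ds. \tag{12}$$

*Proof of Theorem 4, part 2.* Suppose that the assertion fails. By (5) there are polynomials $V_j$ with $\inf V_j=0$, $\beta(V_j)\le J^\star+1$ and $\beta(V_j)\to J^\star$. By Lemma 12, their means over the unit ball are bounded. By Lemma 11, we may pass to a subsequence such that $V_j\to h+t$ in $L^1_{\rm loc}$ for some constant $t$. By (4) and (11), $h\le2V_1+C$. Put $n=\deg V_1$.

Fix $y\in\mathbb R^d$ and $z=\operatorname{Re}(\mu v)\in E$. Given $s\in\mathbb R$, let $k=\lfloor\sqrt{|s|}\rfloor+1$. For $0\le l<2k$ put

$$e_l:=\sigma_l\,sk^{-2}\operatorname{Re}(\lambda^{-l}\mu v'),\qquad \sigma_l:=\begin{cases}-1,&l<k,\\ \phantom{-}1,&l\ge k.\end{cases}$$

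Since $\sum_l\sigma_l=0$ and $\sum_ll\sigma_l=k^2$, (8) gives $\sum_lA^le_l=sz$. Thus the recursion $x\mapsto Ax+e$ leads from $0$ to $y+sz$ in $2k$ steps, with inputs of norm at most $|\mu|\|v'\|+\|y\|$. By Lemma 12,

$$I_{V_j}(y+sz)\le e^{C(1+\sqrt{|s|})},$$

where $C$ is independent of $j$ and $s$.

Fix $\varepsilon\in(0,1]$, and let $p_j(s)$ be the mean of $V_j$ over the ball of radius $\varepsilon$ about $y+sz$. This is a nonnegative polynomial in $s$ that obeys a bound of the same form. By (12) and the inequality $\sqrt{|s|}\le\sqrt{|\operatorname{Re}\zeta|}+\sqrt{|s-\operatorname{Re}\zeta|}$,

$$|p_j(\zeta)|\le e^{C(1+\sqrt{|\zeta|})}\qquad\text{for all }\zeta\in\mathbb C\text{ and all }j.$$

By Montel's theorem, a subsequence converges to an entire function $p$ with the same bound.

For real $s$, the value $p(s)$ is the mean of $h+t$ over the same ball. Hence $|p(s)|\le C(1+|s|)^n$. The functions $p(\zeta)/(\zeta\pm i)^n$ are therefore bounded on the real axis, and they have order at most $1/2$ in the upper and lower half-plane respectively. By the Phragmén–Lindelöf theorem they are bounded there. By Liouville's theorem, $p$ is a polynomial of degree at most $n$.

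Letting $\varepsilon\to0$ shows that $s\mapsto h(y+sz)$ is a polynomial of degree at most $n$. This holds for all $y\in\mathbb R^d$ and $z\in E$. Since $h$ is convex and $\beta(h)<\infty$, this contradicts Lemma 9. ∎

The upper bounds require two more lemmas. For $\delta>0$ let

$$\gamma_n(x):=(1+\delta\|x\|/n)^n.$$

These weights increase with $n$. If $\|A\|\le1$, then

$$P_u\gamma_n\le\mathsf E[e^{\delta\xi}]\,\gamma_n\qquad\text{for all }u\in\mathbb U\text{ and all }n. \tag{13}$$

**Lemma 13.** *Let $\|A\|\le1$, and let $g$ be a feedback that equals $g_0$ outside a bounded set. Let $V\ge0$ satisfy $c(x,g(x))+P_gV(x)\le V(x)+b$ for all $x$. There are $\delta,C>0$ such that the following holds for every even $n\ge2$ and every $\varepsilon>0$. If a polynomial $p$ of degree at most $n$ satisfies*
$$p-V\ge-\varepsilon\gamma_n\qquad\text{and}\qquad P_g(p-V)\le\varepsilon\gamma_n,$$
*then $b_{n+2}\le b+C\varepsilon$.*

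*Proof.* Enlarge $L$ in Lemma 8 so that $g(x)=g_0(x)$ for $\|x\|\ge L$. For $\|x\|\le Lk$ we have $G_k(Ax+Bu+w_0)\le C(Lk)^ke^\xi$. Hence there is $L'$ such that

$$P_gG_k(x)-G_k(x)\le(L'k)^k-\|x\|^{k-2}\qquad\text{for all }x\text{ and all even }k\ge4.$$

Each odd term of the exponential series is at most the sum of its two neighbours. Therefore $\gamma_n(x)\le3+3\sum_j(\delta\|x\|)^j/j!$, where $j$ runs over $2,4,\dots,n$. With the same range of $j$, put

$$\Gamma_n:=3\sum_j\frac{\delta^j}{j!}\,G_{j+2}\ge0.$$

Choose $\delta<1/(eL')$. Then $\sum_{j\ge0}\delta^j(L'(j+2))^{j+2}/j!$ converges, so

$$P_g\Gamma_n\le\Gamma_n-\gamma_n+C,$$

with $C$ independent of $n$. In particular $\Gamma_n\ge\gamma_n-C$. The polynomial $p+2\varepsilon\Gamma_n$ is thus bounded below. It has degree at most $n+2$, and $\beta(p+2\varepsilon\Gamma_n)\le b+2C\varepsilon$. Apply (5). ∎

The next proof uses a generating function of Meixner–Pollaczek type, a device also used in [17].

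**Lemma 14.** *Let $F(x)=\int_{\|\omega\|\le\Omega}\hat F(\omega)e^{i\langle\omega,x\rangle}d\omega$ be real-valued, with $\hat F$ integrable, and put $\tau=\tanh(6\Omega/\delta)$. For each $n\ge1$ there is a real polynomial $p$ of degree at most $n$ such that*
$$|F-p|\le\|\hat F\|_{L^1}\Bigl(\frac{\tau^{n+1}}{1-\tau}+(n+2)2^{-n}\Bigr)\gamma_n.$$

*Proof.* Expand $e^{is\operatorname{artanh}\zeta}=\sum_jq_j(s)\zeta^j$ for $|\zeta|<1$. Each $q_j$ is a polynomial of degree at most $j$. Since $|\operatorname{Im}\operatorname{artanh}\zeta|\le\arctan|\zeta|\le|\zeta|$, Cauchy's estimate gives

$$|q_j(s)|\le\rho^{-j}e^{\rho|s|}\qquad\text{for real }s\text{ and }0<\rho\le1.$$

For $\omega\ne0$, take $s=\delta\langle\omega,x\rangle/(6\|\omega\|)$ and $\zeta=\tanh(6\|\omega\|/\delta)$. The series then equals $e^{i\langle\omega,x\rangle}$, and $(1+6|s|/n)^n\le\gamma_n(x)$. Truncate the series after $j=n$.

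If $|s|\le n$, use $\rho=1$ and $e^{|s|}\le\gamma_n(x)$. The error is at most $\gamma_n(x)\tau^{n+1}/(1-\tau)$.

If $|s|>n$, use $\rho=n/|s|$. The exponential and each of the $n+1$ retained terms have modulus at most $(e|s|/n)^n\le2^{-n}\gamma_n(x)$.

Integrate the truncations against $\hat F$ and take real parts. ∎

*Proof of Theorem 4, part 1.* Assume $\|A\|\le1$ and fix $\theta>0$. We first construct a nearly optimal pair $(V,g)$ to which Lemma 13 applies. Take $W$ from Lemma 8, and $\Lambda'$ with $W(x)\le\Lambda'(1+\|x\|^3)$. For $a>0$ put

$$Y(x):=2\Lambda'(\|x\|-a)_+^3,\qquad f(x):=6\Lambda'\,\mathsf E\bigl[\xi\,(\|x\|+\xi-a)_+^2\bigr].$$

Then $P_uY\le Y+f$ for all $u$, and $f$ is convex with quadratic growth. Since $\nu$ has finite second moments, dominated convergence lets us choose $a$ with $\int f\,d\nu\le\theta$. By Lemma 10, the function $U=h_f+Y$ satisfies $TU\le U+J^\star+\theta$. Moreover, $U(x)-W(x)\to\infty$ as $\|x\|\to\infty$.

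Choose $C_0$ such that $U\le W+C_0$ on the bounded set that appears in (A3) for $W$. Put $V=\min\{U,W+C_0\}$. Let $g$ be the minimizing feedback for $U$ on the bounded set $\{U\le W+C_0\}$, and let $g=g_0$ elsewhere. Then

$$c(x,g(x))+P_gV(x)\le V(x)+J^\star+\theta\qquad\text{for all }x.$$

Take $\delta$ from Lemma 13, and let $\varepsilon>0$. The function $V$ is continuous with cubic growth, so it lies within $\varepsilon\gamma_4$ of a smooth function with compact support. Truncating the Fourier integral of that function gives an $F$ as in Lemma 14 with $|F-V|\le2\varepsilon\gamma_4$. For large even $n$, Lemma 14 then gives a polynomial $p$ of degree at most $n$ with $|p-V|\le3\varepsilon\gamma_n$.

By (13) and Lemma 13, $\lim_nb_n\le J^\star+\theta+C\varepsilon$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$ and then $\theta\to0$. ∎

*Proof of Theorem 5.* We begin with the shape of $h$. By (11) and Lemma 8(i), $h(x)=O(1+|x|^3)$. So $\bar h(y):=\mathsf E[h(y+w_0)]$ is smooth, and each of its derivatives is $O(1+|y|^3)$. Since $h$ is convex and $h(x)\ge Qx^2-J^\star$, we have $\bar h''>0$ and $\bar h'(\pm\infty)=\pm\infty$. By (11),

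$$h(x)+J^\star=Qx^2+\min_{|u|\le1}\{Ru^2+\bar h(x+u)\}.$$

Define $x_\pm$ by $\bar h'(x_\pm\mp1)=\pm2R$, so that $x_+-x_-\ge2$. The minimizer $g(x)$ is unique and continuous. It equals $1$ for $x\le x_-$ and $-1$ for $x\ge x_+$. On $[x_-,x_+]$ it solves $2Rg+\bar h'(x+g)=0$, so there it is smooth with $g'=-\bar h''/(2R+\bar h'')<0$.

Since $h'(x)=2Qx+\bar h'(x+g(x))$, the function $h$ is $C^1$ and is smooth on each of the three closed intervals determined by $x_\pm$. Its derivatives are $O(1+|x|^3)$, and $h''$ has nonzero jumps at $x_\pm$.

*Lower bound.* By (5), it suffices to consider a polynomial $V$ of degree at most $n$ with $\inf V=0$ and $\beta(V)\le J^\star+1$. Constants below do not depend on $V$ or $n$. Let $t$ be the mean of $V-h$ over $D=[x_+-1,x_++1]$. Lemma 12 gives $I_V(x)\le e^{C(1+|x|)}$, and hence $|t|\le C$. Thus the polynomial

$$p(s):=\int_0^s\bigl(V(x_++s')-t\bigr)\,ds'$$

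satisfies $\ln|p(s)|\le C(1+|s|)$ on $\mathbb R$. For $|s|\ge n$, Chebyshev's growth bound for polynomials gives $|p(s)|\le(2|s|/n)^{n+1}\max_{[-n,n]}|p|$. Consequently

$$\int_{|s|\ge2}\frac{(\ln|p(s)|)_+}{s^2}\,ds\le C\ln n.$$

Splitting (12) at $|s|=2$, we obtain a constant $C_3$ with

$$|p(\zeta)|\le C\exp(C_3\operatorname{Im}\zeta\cdot\ln n)\qquad\text{for }|\zeta|\le1,\ \operatorname{Im}\zeta\ge0.$$

Let $\omega\ge2C_3\ln n$ and $\psi(s)=(1-s^2)^4e^{i\omega s}$. We have $\int_{-1}^1p'\psi=-\int_{-1}^1p\psi'$. Move the path of integration to the segments from $-1$ to $i$ and from $i$ to $1$. On these segments, with $\eta=\operatorname{Im}\zeta$, we have $|1-\zeta^2|\le C\eta$, and so

$$|p(\zeta)\psi'(\zeta)|\le C(\eta^3+\omega\eta^4)e^{-\omega\eta/2}.$$

It follows that $\bigl|\int_{-1}^1(V(x_++s)-t)\psi(s)\,ds\bigr|\le C\omega^{-4}$.

On the other hand, let $a\ne0$ be the jump of $h''$ at $x_+$. Four integrations by parts on $[-1,0]$ and on $[0,1]$ give

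$$\Bigl|\int_{-1}^1h(x_++s)\psi(s)\,ds\Bigr|\ge|a|\omega^{-3}-C\omega^{-4}.$$

Since $|\psi|\le1$ on $[-1,1]$, we conclude that $\int_D|V-h-t|\,dx\ge|a|\omega^{-3}-C\omega^{-4}$. Take $\omega$ to be a large fixed multiple of $\ln n$, and apply Lemma 11.

*Upper bound.* With $r=\kappa=1$, the feedback $g$ equals $g_0$ outside a bounded set. So Lemma 13 applies to $(h,g)$ with $b=J^\star$. Take $\delta$ from that lemma. Let $n$ be large and even, and put $\Omega=(\delta/24)\ln n$.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $h_\Omega(x)=h(x)\chi(x/\Omega)$. Then $|h-h_\Omega|\le C\Omega^{-3}(1+|x|)^6$. The third distributional derivative of $h_\Omega$ is a measure $\mathfrak m$. It consists of two fixed atoms at $x_\pm$ and a density bounded by $C(1+|x|)^3$.

Let $\Phi$ be a real Schwartz function with integral one whose Fourier transform is constant near $0$ and supported in $[-1,1]$. Put $F_1(x)=\int h_\Omega(x-s/\Omega)\Phi(s)\,ds$. The first and second moments of $\Phi$ vanish, so Taylor's formula gives

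$$\begin{aligned}|F_1(x)-h_\Omega(x)|&\le\Omega^{-2}\int s^2|\Phi(s)|\;|\mathfrak m|\bigl([x-|s|/\Omega,\ x+|s|/\Omega]\bigr)\,ds\\&\le C\Omega^{-3}(1+|x|)^3+\sum_\pm\frac{C_4\Omega^{-2}}{1+\Omega^2(x-x_\pm)^2}.\end{aligned}$$

The last term is too large pointwise, but its integral is small. We offset it using

$$S(s):=\frac{\cosh1-\cos s}{1+s^2}\ge\frac1{2(1+s^2)}.$$

The Fourier transform of $S$ is a multiple of $2\cosh(1)e^{-|\omega|}-e^{-|\omega-1|}-e^{-|\omega+1|}$, which vanishes for $|\omega|\ge1$. Put

$$F_2(x):=2C_4\Omega^{-2}\sum_\pm S\bigl(\Omega(x-x_\pm)\bigr),\qquad F:=F_1+F_2.$$

Then $\int F_2\le C\Omega^{-3}$ and

$$-C\Omega^{-3}\gamma_6\le F-h\le C\Omega^{-3}\gamma_6+2F_2.$$

The Fourier transform of $F$ is supported in $[-\Omega,\Omega]$. Since $\|F\|_{L^1}\le C\Omega^4$, we have $\|\hat F\|_{L^1}\le C\Omega^5$. In Lemma 14, our choice of $\Omega$ gives $1-\tau=2/(1+\sqrt n)$, so $\tau^{n+1}/(1-\tau)\le\sqrt n\,e^{-\sqrt n}$. For large $n$ we therefore obtain a polynomial $p$ of degree at most $n$ with $|p-F|\le\Omega^{-3}\gamma_n$.

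Finally, $P_gF_2\le(\max\varphi)\int F_2\le C\Omega^{-3}$. Together with (13), this gives

$$p-h\ge-C\Omega^{-3}\gamma_n,\qquad P_g(p-h)\le C\Omega^{-3}\gamma_n.$$

Lemma 13 yields $b_{n+2}\le J^\star+C(\ln n)^{-3}$ for large even $n$. Since $(b_n)$ is nonincreasing and $b_4<\infty$ by Theorem 1, the bound extends to all $n\ge4$. ∎
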